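# Known but not releasable: conditional lower bounds for efficient semi-private learning of halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-private learner receives public unlabelled data and private labelled data. For halfspaces with margin $\gamma$, the PILLAR algorithm of Pinto et al. uses the public data only through their covariance. We ask whether an efficient learner can extract more. We study a very favourable case: the public data determine the classifier up to sign, so $O(1/\epsilon)$ private examples suffice given unlimited time.

Assume the randomised Exponential Time Hypothesis (ETH), $\delta\le\epsilon\le1$, and a target error $\alpha$ below a constant. We prove that every $(\epsilon,\delta)$-private learner with worst-case running time $2^{o(k)}$, proper or improper, still needs $\Omega(k/(\alpha\epsilon))$ private examples. Here $k$ counts the covariance eigenvalues above a constant multiple of $\alpha\gamma^2$, capped at order $1/\gamma^2$. The bound holds for every spectrum satisfying two constant-factor normalisations, and is tight on our instances. Without privacy, the same instances are efficiently learnable from $O(k/\alpha)$ examples.

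For polynomial-size circuits, saving a power of $k$ is possible if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$. Under ETH we also obtain a tight, purely computational separation between pure and approximate semi-private learning.

## 1 Introduction

Differential Privacy (DP) increases the amount of data needed to learn, and public data are a common remedy. Pinto, Hu, Yang and Sanyal [21] proposed PILLAR, which estimates principal components from public unlabelled data and privately trains a linear classifier on the projected features. Unlike the generic learner of Alon, Bassily and Moran [2], it runs in polynomial time. Its purpose is to improve on the $\tilde O(1/(\alpha\epsilon\gamma^2))$ private examples that random projection uses without any public data [19].

PILLAR assumes that the classifier has a large margin and lies near the top principal components. Its use of the public data relies only on the second assumption. Yet the first is also visible without labels, as an empty slab through the data. If there is only one such slab, the private data are needed only to decide which side is positive. This suggests that the spectral assumption could be replaced by uniqueness of the slab, with a far smaller private sample.

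We show that standard worst-case complexity assumptions rule this out for efficient learners. The obstruction goes beyond the difficulty of finding the slab. It persists at sample sizes where a simple non-private algorithm already finds an accurate classifier. That classifier is essentially a function of the public data, but an efficient private algorithm cannot release it, because it would also have to produce it on nearby datasets from which it is hard to compute.

Our contributions are the following. The parameter ranges are given in Definition 4.

- **A lower bound for every spectrum.** Under ETH, subexponential-time learners need $\Omega(k/(\alpha\epsilon))$ private examples even when the slab is unique (Theorem 2). For $k\asymp\gamma^{-2}$, this matches random projection up to logarithms.
- **The exact assumption.** A polynomial-size learner with $k^{1-\eta}/(\alpha\epsilon)$ private examples exists if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$ (Theorem 3).
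- **Pure versus approximate privacy.** Under ETH, we find a family on which the dependence on $\delta$ is entirely computational, and determine it up to constants (Theorem 4).
- **The public sample.** Under ETH, PILLAR's inverse-square dependence on the eigengap cannot be improved by an efficient learner that beats the bound of Theorem 2, even when the slab is unique (Corollary 5).

| Family | Unlimited time, $\epsilon$-DP | Efficient, non-private | Efficient, $(\epsilon,\delta)$-DP | Efficient, $\epsilon$-DP |
|---|---|---|---|---|
| $\mathcal H$ | $O(\frac1\epsilon)$ | $\Theta(\frac k\alpha)$ | $\Theta(\frac k{\alpha\epsilon})$ | $\Theta(\frac k{\alpha\epsilon})$ |
| $\mathcal H'$ | $O(\frac1\epsilon)$ | $\Theta(\frac k\alpha)$ | $\Theta(\frac k\alpha+\frac{\log(1/\delta)}{\alpha\epsilon})$ | $\Theta(\frac k{\alpha\epsilon})$ |

*Table 1: Private sample complexity of our two families under ETH, for $e^{-k}\le\delta\le\epsilon^2$. The second row shows that the factor $1/\epsilon$ under approximate DP does not follow from non-private hardness.*

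## 2 Semi-Private Learning

**Definition 1 (Differential privacy [13]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in E]+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one entry. The case $\delta=0$ is called pure DP, or $\epsilon$-DP.

**Definition 2 (Semi-private learner [2, 5, 21]).** A *learner* on a family $\mathcal D$ receives $n_L$ labelled and $n_U$ unlabelled independent samples from some $D\in\mathcal D$. For every value of the unlabelled sample, it is $(\epsilon,\delta)$-DP in the labelled sample. With probability at least $2/3$, it outputs $h$ with $\operatorname{err}(h):=\mathbb P_D[h(x)\ne y]\le\alpha$.

Setting $\epsilon=\delta=1$ gives non-private learning. The output may be any Boolean circuit. Time bounds hold on all inputs, and $n_U$ is limited only by the running time unless stated otherwise.

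A learner reads as many binary digits of each coordinate as its time allows. Our distributions are explicit mixtures of uniform distributions on segments, so these digits can be simulated with polynomial overhead and total variation error $2^{-k}$. We ignore this error. We also assume access to Laplace noise, which can be discretised in the usual way.

Throughout, ETH is the hypothesis that, for some $s>0$, no randomised algorithm decides 3-SAT on $n$ variables in time $O(2^{sn})$.

## 3 Theoretical Results

We first define the distributions, then state the results and compare them with earlier work. Proofs are in Appendix A.

### 3.1 Problem setting

Points lie in the unit ball of $\mathbb R^d$ and labels are $\pm1$. A distribution has margin $\gamma$ if some $w$ with $\|w\|\le1$ satisfies $y\langle w,x\rangle\ge\gamma$ almost surely. For a vector $u$, write
$$\operatorname{err}(u)=\mathbb P[y\langle u,x\rangle\le0],\qquad \operatorname{dist}(u)=\min\{\operatorname{err}(u),\operatorname{err}(-u)\}.$$

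**Definition 3 (Rigid distribution).** A distribution is *$\rho$-rigid* if, for all unit vectors $u$ and all $\tau\in(0,1]$,
$$\mathbb P\big[|\langle u,x\rangle|\le\tau\big]\ \ge\ \rho\,\tau\operatorname{dist}(u).$$
Let $\mathcal R(\Sigma,\gamma,\rho)$ be the family of $\rho$-rigid distributions with margin $\gamma$, mean zero and covariance $\Sigma$.

In a rigid distribution, every empty slab around a hyperplane through the origin, however thin, gives the true labels up to sign. This is a quantitative form of the low-density separation assumption [4, 6]. It makes the statistical problem easy.

**Theorem 1 (Unlimited time).** Let $\alpha\le1/4$ and $\rho,\epsilon\le1$. There is an $\epsilon$-DP learner on all $\rho$-rigid distributions with margin $\gamma$ that succeeds with probability $1-\beta$ using
$$n_U=\tilde O\Big(\frac{\gamma^{-2}+\log(1/\beta)}{\rho\alpha\gamma}\Big),\qquad n_L=O\Big(\frac{\log(2/\beta)}\epsilon\Big).$$
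It runs in polynomial time apart from one NP search problem on the public data, which can be solved in time $n_U^{O(1/\gamma^2)}\operatorname{poly}(d)$.

Our lower bounds allow the covariance to be prescribed and known to the learner, so we work in its eigenbasis.

**Definition 4 (Admissible setting).** A *setting* is a sequence of rational parameters $(\Sigma,\gamma,\alpha,\epsilon,\delta)$, indexed by $k$ and computable in time $\operatorname{poly}(k)$, in which:

- $\Sigma=\operatorname{diag}(\lambda_0,\dots,\lambda_{d-1})$, with $\lambda_0\ge\dots\ge\lambda_{d-1}>0$ and $d>k$;
- $0\le\delta\le\epsilon\le1$, and $d,1/\gamma,1/\alpha,1/\epsilon\le\operatorname{poly}(k)$.

The setting is *$C$-admissible* if $\alpha\le1/C$ and
$$\operatorname{tr}\Sigma\le\tfrac1{12},\qquad\lambda_0\ge C\gamma^2,\qquad\lambda_k\ge C\alpha\gamma^2,\qquad k\le\frac1{C\gamma^2}.$$

The first two inequalities are normalisations: every centred distribution with margin $\gamma$ has $\operatorname{tr}\Sigma\le1$ and $\lambda_0\ge\gamma^2$. The last two say how large $k$ may be. For example, $\Sigma=I_{k+1}/(12(k+1))$ allows $k\asymp\gamma^{-2}$. A learner for a setting must meet its requirements for all sufficiently large $k$.

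### 3.2 Private labelled sample complexity of efficient learners

**Theorem 2 (Tight lower bound).** Assume ETH. There are constants $C,c>0$ such that every $C$-admissible setting has a family $\mathcal H\subseteq\mathcal R(\Sigma,\gamma,k^{-4})$, not depending on $\epsilon$ or $\delta$, with the following properties.

1. No learner on $\mathcal H$ has running time at most $2^{ck}$ and $n_L\le ck/(\alpha\epsilon)$.
2. Some polynomial-time $\epsilon$-DP learner on $\mathcal H$ has $n_L=\lceil9k/(\alpha\epsilon)\rceil$ and $n_U=0$.

To illustrate, take $\alpha$ constant and $\epsilon=1/k$. Then $O(k)$ labelled examples suffice if we give up either privacy or efficiency, while keeping both requires $\Omega(k^2)$.

For $k\asymp\gamma^{-2}$, the time bound is also nearly tight. In time $2^{c'/\gamma^2}$, for a small constant $c'$, a learner needs $\Omega(1/(\alpha\epsilon\gamma^2))$ private examples. In time $2^{\tilde O(1/\gamma^2)}$, Theorem 1 needs only $O(1/\epsilon)$.

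The next result loses an arbitrarily small power of $k$. In exchange, it applies to much more rigid distributions and uses the weakest possible assumption.

**Theorem 3 (An equivalence).** Fix $\eta\in(0,1)$ and a $C$-admissible setting with $C=8\cdot10^5$. A learner on $\mathcal R(\Sigma,\gamma,k^{-\eta})$ that is computed by randomised circuits of size $\operatorname{poly}(k)$ and has
$$n_L\le\frac{k^{1-\eta}}{\alpha\epsilon}$$
exists if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$.

**Pure and approximate privacy.** Theorem 1 does not depend on $\delta$. For efficient learners, the dependence can be large.

**Theorem 4 (The computational cost of a small $\delta$).** Assume ETH. There are constants $C,c>0$ such that every $C$-admissible setting with $\delta\le\epsilon^2$ has a family $\mathcal H'\subseteq\mathcal R(\Sigma,\gamma,k^{-4})$, not depending on $\epsilon$ or $\delta$, with the following property. Put
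$$N=\frac k\alpha+\frac{\min\{k,\ln(1/\delta)\}}{\alpha\epsilon}.$$
Some polynomial-time learner on $\mathcal H'$ has $n_L=O(N)$, and no learner on $\mathcal H'$ has running time at most $2^{ck}$ and $n_L\le cN$.

The lower bounds in Theorems 2–4 hold even if the learner is given an explicit description of the marginal distribution of $x$.

**Dependence on the eigengap.** PILLAR's best case is a separator equal to the first principal component. With eigengap $\Delta$, it then uses $O(1/(\gamma\Delta)^2)$ public points. Theorem 1 has no dependence on $\Delta$, but efficient learners cannot avoid it.

**Corollary 5.** Assume ETH. There are constants $C,c>0$ for which the following holds. Let $\gamma,\alpha,\epsilon,\delta$ be as in a setting, with $d=k+1$, $k\le1/(C\gamma^2)$ and $\alpha\le1/C$. Let $\Delta\in(0,1/(48k)]$ be rational and computable in time $\operatorname{poly}(k)$. Suppose a learner runs in time $2^{ck}$ and succeeds with probability $3/4$ on every $k^{-4}$-rigid distribution whose first principal component has eigengap $\Delta$ and separates the data with margin $\gamma$. Then it cannot have both
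$$n_L\le\frac{ck}{\alpha\epsilon}\qquad\text{and}\qquad n_U+n_L\le\frac c{k^2\Delta^2}.$$

### 3.3 Comparison with existing results and discussion

**Dimension reduction.** Nguyen, Ullman and Zakynthinou [19] learn every distribution with margin $\gamma$ from $\tilde O(1/(\alpha\epsilon\gamma^2))$ examples, in polynomial time under approximate DP. When $k\asymp\gamma^{-2}$ and $\delta$ is inverse polynomial, Theorem 2 shows that rigidity and public data together save at most logarithmic factors over this.

The eigenvalue threshold $\alpha\gamma^2$ also has the right order. Let $P$ project onto the $r$ eigenvectors with eigenvalue above $\alpha\gamma^2/16$. By Chebyshev's inequality, $Pw$ has margin $\gamma/2$ outside a set of mass $\alpha/4$. The exponential mechanism [18] over a $\gamma/4$-net in the range of $P$ therefore learns from $O(r\log(2/\gamma)/(\alpha\epsilon))$ examples. This procedure is inefficient, but needs only $\Sigma$.

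**The guarantee of PILLAR.** Theorem 1 of [21], in its June 2023 arXiv form, allows the unit separator to have projection $1-\xi$ on the top components for a constant $\xi$. Read that way, it conflicts with our results. When $\lambda_0>\lambda_1$, our instances have rank one and $\xi<0.005$, so it would give $n_L=\tilde O(1/(\alpha\epsilon\gamma))$.

The cause is step (a) of its margin calculation, which treats two orthogonal vectors as orthogonal after projection. Indeed, on the variable segments of Appendix A.2, the first principal coordinate is independent of the label. The margin is preserved when $\xi\le\gamma^2/8$, since then $\|(I-P)w\|\le\gamma/2$. Our comparisons refer to that regime.

**Statistical lower bounds.** The bound $\Omega(1/(\epsilon\gamma^2))$ of [19] is for pure DP without public data. Alon et al. [2] and Ullah et al. [23] prove lower bounds with public data. All of these are information-theoretic. By Theorem 1, no such argument can exceed $O(1/\epsilon)$ on rigid distributions with enough public data.

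**Computational lower bounds.** Karnin et al. [17] prove that finding the widest empty slab is hard, including a subexponential-time lower bound. We borrow their encoding of variables as coordinates and of clauses as sparse vectors. Their result concerns optimisation, with no labels or improper hypotheses. Sample–time trade-offs are known for sparse halfspaces under average-case assumptions [11], and for semi-supervised sparse Gaussian classification in the low-degree model [3]. Cryptographic assumptions are known to make private tasks computationally hard [8, 9].

The closest work in technique is by Blanc, Koch, Strassle and Tan [7]. They base trade-offs for improper learning on NP-hardness, using a purpose-built class whose labels encode a witness. Their reduction guesses all labels, so it handles $O(\log T)$ examples when time $T$ is assumed insufficient. Part of our Theorem 4 follows their argument. Theorems 2 and 3 cannot: the first allows far more labels than the witness has bits, and the second derives a polynomial sample bound from superpolynomial hardness alone.

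We instead use privacy to erase a few labels at a time, as in the private Assouad method [1]. Theorem 3 combines this with a minimax argument familiar from hard-core sets [16], and is related to results on membership-comparable sets [20]. To our knowledge, these are the first computational sample lower bounds for semi-private learning of halfspaces from worst-case assumptions.

## 4 Conclusion

Public data can determine a large-margin classifier and still leave an efficient private learner with the full cost indicated by the covariance spectrum. Under ETH, that cost is at least of order $k/(\alpha\epsilon)$. An efficient improvement on spectral methods such as PILLAR must therefore rely on more than uniqueness of the separator.

Our results have three limitations. The rigidity parameter decays with $k$, although arbitrarily slowly as a power in Theorem 3. The hard distributions are unions of segments and need not resemble pre-trained features. For $k\ll\gamma^{-2}$, our matching efficient learners cover the hard families, rather than all of $\mathcal R(\Sigma,\gamma,\rho)$.

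## Appendix A: Proofs

### A.1 Proof of Theorem 1

Round each point $x$ deterministically to $\tilde x$, with $\|\tilde x\|\le1$ and $\|x-\tilde x\|\le\gamma/12$. Let $T=\lfloor12/\gamma^2\rfloor$. The learner has two steps.

1. Find a signed sum $u$ of at most $T$ rounded public points, repetitions allowed, such that $\|u\|\le6/\gamma$ and $|\langle u,\tilde x\rangle|>1$ for every public point. If there is none, use an arbitrary $u$.
2. Add $\operatorname{Lap}(2/\epsilon)$ noise to $\sum y\operatorname{sign}\langle u,\tilde x\rangle$, summed over the private sample. Output $u$ if the result is positive, and $-u$ otherwise.

**Privacy and running time.** Only Step 2 reads private data, through a sum of sensitivity 2. Step 1 is an NP search over at most $(2n_U+1)^T$ candidates.

**Accuracy.** Imagine running the perceptron on the rounded public points with their true labels, updating whenever $y\langle u,\tilde x\rangle\le1$. After $j$ updates, $j\gamma/2\le\|u\|\le\sqrt{3j}$. It therefore stops with $j\le T$ and $\|u\|\le6/\gamma$, so Step 1 has a solution.

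Put $\nu=\rho\alpha\gamma/12$, and call $\{x:|\langle u,\tilde x\rangle|\le1\}$ the band of $u$. Each candidate is independent of at least $n_U-T$ public points. The probability that Step 1 accepts a candidate whose band has mass at least $\nu$ is thus at most $(2n_U+1)^Te^{-\nu(n_U-T)}\le\beta/2$.

The band contains $\{x:|\langle u,x\rangle|\le\|u\|\gamma/12\}$, so rigidity gives $\operatorname{dist}(u)\le\alpha$. Outside the band, rounding does not change the sign. Hence the better of $\pm u$ labels a rounded point correctly with probability at least $1-\alpha-\nu\ge2/3$. By Hoeffding's inequality and the Laplace tail bound, Step 2 selects it with probability at least $1-\beta/2$. ∎

### A.2 The hard distributions

Fix a constant $L\ge100$ and a $C$-admissible setting with $C\ge8000L$.

Let $\varphi$ be a 3-CNF formula on $k$ variables with exactly one solution $v\in\{\pm1\}^k$. The variables are partitioned into blocks of size $b$. Each clause uses three distinct variables from one block, and no clause is repeated. The *pattern* of a clause on variables $i_1,i_2,i_3$ is the vector $s^*\in\{\pm1\}^3$ such that the clause holds exactly when $s^*_jv_{i_j}=1$ for some $j$.

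With $e_0,\dots,e_{d-1}$ the standard basis, set
$$f_0=2\gamma e_0,\qquad f_i=20\gamma\sqrt k\,e_i\quad(1\le i\le k),\qquad p=\frac{L\alpha}k,\qquad q=\frac p{32b^2}.$$
Choose weights $p_1,\dots,p_k\in[q,p]$. We use three kinds of segments, each parametrised by $t\in[-1,1]$.

- **Variable segments.** For $1\le i\le k$, take $3f_i+2tf_0$, with weight $p_i$.
- **Clause segments.** For each clause and each $s\in\{\pm1\}^3$, take
$$a_sf_0+t\,(s_1f_{i_1}+s_2f_{i_2}+s_3f_{i_3}-f_0),$$
with weight $q$. Here $a_s=3$ if $s=s^*$, and $a_s=5$ otherwise.
- **Filler segments.** For $1\le i<d$, take $\ell_0e_0+t\ell_ie_i$, with weight $Q\pi_i$. Here $Q$ is the mass left by the first two kinds. The numbers $\pi_i$ and $\ell_i$ are specified in the proof below.

To draw $x$, pick a segment according to its weight, pick $t$ uniformly, and multiply the point by a uniform sign $\omega$. The label is $y=\operatorname{sign}\langle w,x\rangle$, where
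$$w=\frac12e_0+\frac1{20\sqrt k}\sum_{i=1}^kv_ie_i.$$

**Lemma 6.** This distribution belongs to $\mathcal R(\Sigma,\gamma,1/(128b^3))$. Its marginal can be sampled from $\varphi$ and the weights, without knowing $v$. The label is $\omega v_i$ on variable segment $i$, and $\omega$ on every other segment.

*Proof.* **Covariance.** The sign $\omega$ makes the mean zero. A variable occurs in at most $8\binom{b-1}2\le4b^2$ clauses, so the clause segments involving it have total weight at most $p$. The first two kinds therefore have total weight at most $2L\alpha$, and $Q\ge1/2$.

A segment $a+tg$ has second moment $aa^\top+gg^\top/3$. This is diagonal for variable and filler segments. For a clause, the off-diagonal terms cancel in the sum over $s$. The first two kinds contribute at most $144\gamma^2\le\lambda_0/2$ to diagonal entry $0$. To entry $i\in[k]$ they contribute at most
$$(9+\tfrac13)\,p\cdot400k\gamma^2\le4000L\alpha\gamma^2\le\lambda_i/2.$$

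Let $\mu_i\in[\lambda_i/2,\lambda_i]$ be the part of $\lambda_i$ that remains, and let $\Lambda=\sum_{i\ge1}\lambda_i$. For $i\ge1$, define
$$\pi_i=\frac{\lambda_i}{2\Lambda}+\frac{\mathbf 1\{i\le k\}}{2k},\qquad\ell_i^2=\frac{3\mu_i}{Q\pi_i},$$
and put $\ell_0^2=\mu_0/Q$. The covariance is then exactly $\Sigma$. None of these quantities uses $v$.

**Norm.** We have $\lambda_0/2\le\ell_0^2\le2\lambda_0$, and $\ell_i^2\le12\Lambda$ for $i\ge1$. Filler points thus have squared norm at most $12\operatorname{tr}\Sigma\le1$. All other points have squared norm at most $3616k\gamma^2\le1$.

**Margin.** Note that $\|w\|\le1$, $\langle w,f_0\rangle=\gamma$ and $\langle w,f_i\rangle=\gamma v_i$. Take $\omega=1$.

- On variable segment $i$, $\langle w,x\rangle=\gamma(3v_i+2t)$, which has sign $v_i$ and magnitude at least $\gamma$.
- On a clause segment, $|\sum_js_jv_{i_j}-1|$ is at most 4, and is at most 2 if $s=s^*$. Hence $\langle w,x\rangle\ge\gamma$.
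- For $1\le i\le k$ we have $\ell_i^2\le12k\lambda_0$. On every filler segment, therefore, $\langle w,x\rangle\ge(1/\sqrt8-\sqrt{12}/20)\sqrt{\lambda_0}\ge\gamma$.

**Rigidity.** Let $u$ be a unit vector, with its sign chosen so that $u_0\ge0$. Call a segment *cut* if $\langle u,\cdot\rangle$ vanishes somewhere on it. Let $X$ be the total weight of the cut segments. Every direction vector has norm at most 1, so on a cut segment $|\langle u,x\rangle|\le\tau$ with probability at least $\tau/2$. Thus
$$\mathbb P[|\langle u,x\rangle|\le\tau]\ge\tau X/2.\tag{1}$$

An uncut clause or filler segment is classified correctly, since its centre is a positive multiple of $e_0$.

Now consider a block with no cut variable or clause segment. It contains a clause, so $u_0>0$. Put $z_i=\langle u,f_i\rangle/\langle u,f_0\rangle$. The variable segments are uncut, so $|z_i|>2/3$ throughout the block. If $\operatorname{sign}z$ violated a clause, we would have $\sum_js_j^*z_{i_j}-1<-3$, and the segment with $s=s^*$ would be cut. Hence $\operatorname{sign}z=v$ on the block, and its variable segments are classified correctly.

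At most $X/q$ blocks contain a cut segment. Therefore $\operatorname{err}(u)\le X+bpX/q\le64b^3X$. Combining this with (1) proves the lemma. ∎

### A.3 Erasing labels and reading a hypothesis

For $I\subseteq[k]$, *erasing $I$* means replacing every private example from a variable segment in $I$ by $(e_0,+1)$. The public sample is unchanged. By Lemma 6, the resulting input can be generated without knowing $v_i$ for any $i\in I$.

**Lemma 7.** If $\delta\le\epsilon$, erasing $I$ changes the output distribution of an $(\epsilon,\delta)$-DP algorithm by at most $2\epsilon n_L\sum_{i\in I}p_i$ in total variation.

*Proof.* On neighbouring datasets, the total variation distance is at most $1-e^{-\epsilon}+\delta\le2\epsilon$. The expected number of replaced examples is $n_L\sum_{i\in I}p_i$. Apply the triangle inequality and average over the sample. ∎

To *read bit $i$* from a hypothesis $h$, draw fresh $\omega$ and $t$ and return $\omega\,h(\omega(3f_i+2tf_0))$. Let $r_i(h)$ be the probability that the answer differs from $v_i$. Then
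$$\sum_{i=1}^kp_i\,r_i(h)\le\operatorname{err}(h).\tag{2}$$

Calabro et al. [10] show that if Unique 3-SAT has randomised $2^{sn}$-time algorithms for every $s>0$, then so does 3-SAT. A short clause can be replaced by all its extensions to three variables without changing the solutions. This gives the following.

**Fact 8.** Under ETH, there is $s_0>0$ such that no randomised $O(2^{s_0n})$-time algorithm finds, with probability $1/2$, the solution of every uniquely satisfiable 3-CNF on $n$ variables.

### A.4 Proof of Theorem 2

Choose a rational $\theta\in(0,1/2)$ with $\theta+H(\theta)<s_0$, where $H$ is the binary entropy. Let $L=200/\theta^2$ and $C=8000L$. Let $\mathcal H$ consist of all distributions of Appendix A.2 with a single block, so that $b=k$. They are $k^{-4}$-rigid for $k\ge128$.

**Lower bound.** Suppose a learner has time $2^{ck}$ and $n_L\le ck/(\alpha\epsilon)$, where $c\le1/(100L)$. Let $\varphi$ be a formula on $k$ variables with unique solution $v$, and let $m=\lceil\theta k\rceil$.

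For each $S\subseteq[k]$ of size $m$, let $D_S\in\mathcal H$ have $p_i=p$ on $S$ and $p_i=q$ elsewhere. Let $h$ be the learner's output on $D_S$. Call $i\in S$ *bad for $S$* if
$$\mathbb E\big[r_i(h)\,\mathbf 1\{\operatorname{err}(h)\le\alpha\}\big]>0.02.$$
By (2), these expectations sum to at most $\alpha/p=k/L$. So at most $50k/L\le\theta m/4$ indices are bad for $S$.

Define an experiment $G(S,i)$: run the learner on $D_S$ with $\{i\}\cup([k]\setminus S)$ erased, then read bit $i$. This needs only $\varphi$ and the bits of $v$ in $S\setminus\{i\}$.

The erased mass is at most $p+kq\le2p$. By Lemma 7, erasure changes probabilities by at most $4\epsilon n_Lp\le0.04$. If $i$ is not bad for $S$, the experiment therefore returns $v_i$ with probability at least
$$1-\tfrac13-0.02-0.04>0.6.$$

We now solve $\varphi$. Choose a uniformly random set $R\subseteq[k]$ of size $m-1$. For each of the $2^{m-1}$ assignments to $R$, do the following.

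1. For every $i\notin R$, run $G(R\cup\{i\},i)$ independently $O(\log k)$ times, using the assignment in place of $v_R$. Take the majority answer.
2. Test every assignment within Hamming distance $\theta k$ of the resulting vector.

If $i$ is uniform outside $R$, then $R\cup\{i\}$ is a uniform $m$-set and $i$ is uniform within it. The expected number of $i\notin R$ that are bad for $R\cup\{i\}$ is thus at most $\theta k/4$. With probability at least $3/4$, there are at most $\theta k$ of them.

For the correct assignment to $R$, all other majorities are right with probability at least $0.99$. Step 2 then finds $v$. The total time is
$$2^{\theta k}\big(2^{O(ck)}+2^{H(\theta)k}\big)\operatorname{poly}(k),$$
which contradicts Fact 8 when $c$ is small enough.

**Upper bound.** The variable segments are known sets, disjoint from each other and from the remaining segments. Let $Z_i$ be the sum of $y\operatorname{sign}(x_i)$ over the private examples on variable segment $i$ or its reflection. The vector $Z$ has $\ell_1$-sensitivity 2. On a genuine sample, $Z_i=v_iN_i$ with $N_i\sim\operatorname{Bin}(n_L,p_i)$.

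Let $z_i=\operatorname{sign}(Z_i+\operatorname{Lap}(2/\epsilon))$, and output
$$u_z=\frac34e_0+\frac1{20\sqrt k}\sum_{i=1}^kz_ie_i.$$
This is $\epsilon$-DP.

On variable segment $i$, $\langle u_z,x\rangle=3\gamma(z_i+t)$. On a clause segment it is at least $4.5\gamma(1-|t|)$, and on a filler segment it is positive. Hence
$$\operatorname{err}(u_z)=\sum_{i:\,z_i\ne v_i}p_i.\tag{3}$$
Finally, $\mathbb P[z_i\ne v_i]\le\mathbb E\,e^{-\epsilon N_i/2}\le e^{-\epsilon n_Lp_i/3}$. So $\mathbb E\operatorname{err}(u_z)\le3k/(\epsilon n_L)\le\alpha/3$, and Markov's inequality completes the proof. ∎

### A.5 Proof of Theorem 3

If $\mathsf{NP}\subseteq\mathsf{P/poly}$, the search in Theorem 1 has polynomial-size circuits. This gives the required learner.

Conversely, suppose the learner exists. Take $L=100$. For a large integer $n$, let $b=2n$ and $k=b^{\lceil4/\eta\rceil}$. Let $U_n$ be the set of uniquely satisfiable 3-CNFs on $n$ variables, so that $|U_n|\le2^{2n^3}$. For $\psi\in U_n$, let $g(\psi)$ be the first bit of its solution.

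**Predicting $g$ under any distribution.** Fix a distribution $\mu$ on $U_n$, and draw $\psi_1,\dots,\psi_{k/b}$ independently from $\mu$. To each formula add $n$ *copy variables*, constrained to equal its first variable. Let $\varphi$ be the conjunction of these blocks on disjoint variables, and set every $p_i=p$. Since $128b^3\le k^\eta$, the resulting distribution belongs to $\mathcal R(\Sigma,\gamma,k^{-\eta})$.

Choose one of the $k/2$ copy variables uniformly, say variable $i$ in block $j$. Run the learner and read bit $i$. Whenever $\operatorname{err}(h)\le\alpha$, inequality (2) bounds the average of $r_i(h)$ over the copy variables by $2/L=0.02$. The answer therefore differs from $g(\psi_j)$ with probability at most $1/3+0.02$.

Now erase block $j$. By Lemma 7, this changes the probability by at most
$$2\epsilon n_Lbp\le200\,b\,k^{-\eta}\le0.04.$$
The modified experiment returns $g(\psi_j)$ with probability above $0.6$, and it does not use the solution of $\psi_j$.

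By averaging, we can fix $i$, $j$, all other formulas and all random coins while keeping this success probability over $\psi_j\sim\mu$. We hard-wire the other formulas together with their solutions. The result is a deterministic circuit that computes $g$ with probability at least $0.6$ under $\mu$. Its size is bounded by a polynomial in $n$ that does not depend on $\mu$.

**Passing to the worst case.** By the minimax theorem, some distribution over circuits of that size computes $g(\psi)$ with probability at least $0.6$ for every $\psi\in U_n$. By Hoeffding's inequality and a union bound, a majority of $O(n^3)$ such circuits is correct on all of $U_n$. Permuting the variables recovers the whole solution.

The Valiant–Vazirani reduction [24] maps a satisfiable formula, with inverse-polynomial probability, to a uniquely satisfiable one. It always maps unsatisfiable formulas to unsatisfiable ones. Convert its output to 3-CNF while preserving the number of solutions, apply our circuit, and verify the answer. Repeating and fixing the coins gives polynomial-size circuits for SAT. ∎

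### A.6 Proof of Theorem 4

We use Spielman's codes [22]. There are an integer $A$ and a constant $\theta_1\in(0,1)$ with the following property. For every $n$, one can construct in polynomial time a fan-in-two circuit that encodes $n$ bits into $m\ge n$ bits and has at most $An$ inputs, gates and outputs in total. The code can be decoded from $\theta_1m$ errors in polynomial time.

Let $n=\lfloor k/A\rfloor$, $L=\max\{100,\lceil20A/\theta_1\rceil\}$ and $C=8000L$. Given a uniquely satisfiable 3-CNF $\psi$ on $n$ variables, add a variable for each gate and output of the encoder, with clauses enforcing its value. Pad to $k$ variables with variables forced to be true. The new formula has a unique solution. Number its variables so that the first $m$ hold the codeword $\sigma^*$.

Apply Appendix A.2 with $b=k$, with $p_i=p$ for $i\le m$, and with $p_i=q$ otherwise. These distributions form $\mathcal H'$.

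**Lower bound.** Suppose a learner has time $2^{ck}$ and $n_L\le cN$. Put $c'=20cL$, and take $c$ small enough that $c'\le1/8$.

Let $\mathcal B$ run the learner, read bits $1,\dots,m$, and decode. If $\operatorname{err}(h)\le\alpha$, then by (2) the expected number of wrong bits is at most $k/L\le\theta_1m/10$. So $\mathcal B$ is $(\epsilon,\delta)$-DP and solves $\psi$ with probability at least $0.6$.

Let $M=10L\alpha n_L$. By Markov's inequality, with probability at least $0.9$ at most $M$ private examples lie on variable segments. With probability at least $1/2$, this holds and $\mathcal B$ also succeeds. One of the following two cases applies.

*Case 1: $n_L\le2ck/\alpha$.* Then $M\le c'k$. Following [7], guess the labels on variable segments at random. This solves $\psi$ with probability at least $2^{-c'k}/2$.

*Case 2: $n_L\le2c\min\{k,\ln(1/\delta)\}/(\alpha\epsilon)$.* Then $M\epsilon\le c'\min\{k,\ln(1/\delta)\}$. Erase all of $[k]$. By group privacy, as in packing arguments [15], $\mathcal B$ still succeeds with probability at least $\frac12e^{-M\epsilon}-M\delta$. If $\delta>0$, then $\epsilon\ge\sqrt\delta$ gives
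$$M\delta\,e^{M\epsilon}\le\tfrac18\ln(1/\delta)\,\delta^{3/8}<\tfrac14.$$
For every $\delta\ge0$, the success probability is thus at least $e^{-c'k}/4$.

Neither experiment needs the solution of $\psi$. Repeating $O(e^{c'k})$ times and verifying the answers solves $\psi$ in time $2^{O(c'k)}$. Taking $k=An$ and $c$ small contradicts Fact 8.

**Upper bound.** If $\ln(1/\delta)\ge k$, use the learner of Appendix A.4. Otherwise we use propose-test-release [12]. With $Z$ as in Appendix A.4, put
$$B=\Big\lceil\frac{16\ln(10/\delta)}{\theta_1m\epsilon}\Big\rceil,\qquad W=\theta_1mB,\qquad\Phi(\sigma)=\sum_{i\le m}\max\{B-\sigma_iZ_i,\,0\}.$$
Decode $(\operatorname{sign}Z_i)_{i\le m}$ to a codeword $\hat\sigma$, and let $F=\min\{\Phi(\hat\sigma),W\}$. If $F+\operatorname{Lap}(2/\epsilon)\le W/2$, output $u_z$, where $z$ is $\hat\sigma$ padded with ones. Otherwise output $e_0$.

*Privacy.* If a codeword $\sigma$ has $\Phi(\sigma)\le W$, then $\sigma_iZ_i\le0$ for at most $\theta_1m$ indices, so $\hat\sigma=\sigma$. Hence $F=\min\{\min_\sigma\Phi(\sigma),W\}$, which has sensitivity 2.

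Consider two neighbouring datasets. If either has $F\le W-2$, both decode to the same codeword, and the Laplace mechanism gives the $\epsilon$-DP inequality. Otherwise, each passes the test with probability at most $\frac12e^{-\epsilon(W/2-2)/2}\le\delta$.

*Accuracy.* Take $n_Lp\ge\max\{2B,8\ln(40/\theta_1)\}$, which needs only $n_L=O(N)$. A Chernoff bound gives $\mathbb P[N_i<B]\le\theta_1/40$ for $i\le m$. So $\mathbb E\,\Phi(\sigma^*)\le W/40$, and $\Phi(\sigma^*)\le W/4$ with probability at least $0.9$.

The noise exceeds $W/4$ with probability at most $0.01$. Outside these failure events, the learner releases $\sigma^*$. By (3), its error is at most $kq\le\alpha$ for large $k$. ∎

### A.7 Proof of Corollary 5

Let $\lambda=1/(24(k+1))$, so that $\Delta\le\lambda$. Set $\lambda_1=\dots=\lambda_k=\lambda$ and $\lambda_0=\lambda+0.99\Delta$. If $C$ is 48 times the constant of Theorem 2, this setting is admissible for that theorem. Take any $D\in\mathcal H$, with solution $v$.

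Define $D'$ by giving $t$ the density $(1+\vartheta_iv_it)/2$ on filler segment $i$, where
$$\vartheta_i=\frac{\sqrt3\,\Delta}{10\sqrt{\mu_0\mu_i}}\le\frac\Delta{2\lambda}.$$
The support, the labels and the mean are unchanged. The only covariance entries that change are $(0,i)$ and $(i,0)$. Since $\pi_i=1/k$, they become
$$\frac Qk\,\ell_0\ell_i\,\frac{\vartheta_iv_i}3=\frac{\Delta v_i}{10\sqrt k}.$$
With $\bar v=k^{-1/2}\sum_iv_ie_i$, the covariance of $D'$ is therefore
$$\lambda I+\frac\Delta{100}\big(99\,e_0e_0^\top+10\,e_0\bar v^\top+10\,\bar ve_0^\top\big).$$
Its eigenvalues are $\lambda+\Delta$, $\lambda$ and $\lambda-\Delta/100$. Its leading eigenvector is $10e_0+\bar v=20w$.

The density of $D'$ with respect to $D$ lies in $[1/2,3/2]$. So $D'$ is $1/(384k^3)$-rigid, and for large $k$ the learner succeeds on it with probability $3/4$.

Moreover, $\mathrm{KL}(D'\|D)\le\max_i\vartheta_i^2/3\le\Delta^2/(12\lambda^2)$. If $n_U+n_L\le\lambda^2/(6\Delta^2)$, Pinsker's inequality [14] bounds the total variation between the two inputs by $1/12$. The learner then succeeds on every $D\in\mathcal H$ with probability $2/3$, and Theorem 2 rules out $n_L\le ck/(\alpha\epsilon)$. ∎
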